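\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\PI}{\boldsymbol{\Pi}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\hD}{\widehat{\mathbf{D}}}
\newcommand{\tq}{\tilde q}
\begin{document}

\title[Blind identification in the block-Hankel regime]{Blind Identification of Long Gaussian Filters in the Block-Hankel Regime: a Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
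\subjclass[2020]{Primary 60B20; Secondary 62M10, 94A12}
\keywords{Block-Hankel matrices, blind identification, spiked models, phase synchronization.}

\begin{abstract}
This paper determines when $M$ filters of length $L$, driven by a common unobserved source, can be estimated from $N$ samples of their noisy outputs. The filter coefficients, the source and the noise are independent, white and complex Gaussian. The signal to noise ratio $\theta$, summed over the outputs, is fixed, and $M\to+\infty$ with $ML/N\to c>0$. If $\theta\le\sqrt c$, no estimator is asymptotically correlated with the filters. If $\theta>\sqrt c$, the best squared correlation converges to the value $\frac{\theta^2-c}{\theta(\theta+c)}$ of the rank one spiked model if and only if $(\log L)/M\to0$. It stays positive when $(\log L)/M$ is small enough, and it tends to $0$, however large $\theta$ is, when $(\log L)/M\to+\infty$. The optimal value can be approached in polynomial time if $(\log L)^2/M\to0$.
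\end{abstract}
\maketitle

\section{Introduction}

\subsection{The problem and the main results.}

We observe $N$ consecutive samples of the $M$ time series
\begin{equation}\label{eq:model}
y_m(n)=\sqrt\theta\sum_{p=0}^{L-1}h_m(p)\,s(n-p)+w_m(n),\qquad m=1,\ldots,M .
\end{equation}
The parameters $\theta>0$ and $L$ are known, but the filters $h_m$ and the source $s$ are not. All the variables $h_m(p)$, $s(n)$, $w_m(n)$ are independent, centered and circular complex Gaussian, with
\[
\E|h_m(p)|^2=\frac1{ML},\qquad \E|s(n)|^2=\E|w_m(n)|^2=1 .
\]
We call this the stationary model. The two theorems below also hold for the circular model, in which $N\ge L$ and $s$ is $N$-periodic.

Let $\m h\in\mathbb C^{ML}$ gather the filter coefficients, so that $\E\|\m h\|^2=1$. This vector can be identified at best up to a phase. The best possible accuracy is therefore measured by the overlap
\[
\rho_N=\rho_N(\theta)=\sup_{\hat{\m h}}\E|\hat{\m h}^H\m h|^2\in[0,1],
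\]
where $\hat{\m h}$ ranges over all functions of the observations such that $\|\hat{\m h}\|\le1$. We study $\rho_N$ when the block-Hankel matrix built from $L$ lags of the observations has dimensions of the same order, that is, when $ML/N\to c$. For $L=1$, (\ref{eq:model}) is the rank one spiked model, and $\rho_N$ is known to converge to
\[
q=\frac{(\theta^2-c)_+}{\theta(\theta+c)} .
\]
Our main result says exactly how long the filters can be for this formula to remain true.

\begin{thm}\label{th:main}
Assume that $M\to+\infty$, $\frac{ML}N\to c\in(0,+\infty)$ and $\frac{\log L}M\to\beta\in[0,+\infty]$.
\begin{enumerate}
\item[(i)] If $\theta\le\sqrt c$, or if $\beta=+\infty$, then $\rho_N\to0$.
\item[(ii)] If $\theta>\sqrt c$ and $\beta<+\infty$, each limit point $\rho$ of $(\rho_N)$ satisfies
\begin{equation}\label{eq:main}
q-C\sqrt\beta\;\le\;\rho\;\le\;q-\frac{c\,\beta}{32\,\theta(1+\sqrt\beta)^2}\,\rho^4,
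\end{equation}
where $C$ depends only on $c$ and $\theta$.
\item[(iii)] If $\theta>\sqrt c$ and $(\log L)^2/M\to0$, then for each $\epsilon>0$ there is a polynomial time estimator such that $\liminf\E|\hat{\m h}^H\m h|^2\ge q-\epsilon$.
\end{enumerate}
In particular, for $\theta>\sqrt c$, $\rho_N\to q$ if and only if $\beta=0$.
\end{thm}

Polynomial time means polynomially many arithmetic operations and Hermitian eigendecompositions. The impossibility at $\beta=+\infty$ comes from a bound that needs no asymptotic regime.

\begin{thm}\label{th:finite}
For all $M$, $N$, $\theta$ and $L\ge2$,
\[
\rho_N^4\le\frac{4+768\,\theta N/L}{\log L}.
\]
\end{thm}

Thus, for any number of outputs, a non vanishing overlap as $L\to+\infty$ requires $\theta N$ to be at least of order $L\log L$. The logarithmic threshold persists for the coloured noise model of \cite{LM17}.

\begin{cor}
In the stationary model, let the $w_m$ be independent stationary Gaussian sequences with known spectral densities satisfying $0<s_{\min}\le\mathcal S_m(\nu)\le s_{\max}$. Then the optimal overlap lies between $\rho_N(\theta/s_{\max})$ and $\rho_N(\theta/s_{\min})$. In the regime of Theorem \ref{th:main}, it tends to $0$ if $\beta=+\infty$, and its lower limit is positive if $\theta>s_{\max}\sqrt c$ and $\beta$ is small enough.
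\end{cor}

Indeed, one passes from white noise of variance $s_{\min}$ to the coloured noise, and from the latter to white noise of variance $s_{\max}$, by adding independent noise. This cannot increase the optimal overlap.

We do not determine the limit of $\rho_N$ for $0<\beta<+\infty$, nor whether it vanishes for a finite $\beta$. When $M$ lies between $\log L$ and $(\log L)^2$, our estimator uses conditional expectations that we do not know how to compute efficiently.

\subsection{Motivations}

Loubaton and Mestre \cite{LM17} describe the spectrum of the block-Hankel matrix of $M$ independent time series. Their aim is to test independence with as many lags $L$ as possible. Model (\ref{eq:model}) is the basic way in which independence fails over $L$ lags. Estimating its filters is also one of the tasks for which these matrices were first studied in \cite{Lou16}. It is therefore natural to ask what the data reveal about $\m h$ when $ML/N$ is not small. The empirical eigenvalue distribution depends only on $c$, and a count of the unknowns suggests that the same should hold for the overlap. Theorem \ref{th:main} shows that a second parameter intervenes.

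The reason is the following. In the frequency domain, the outputs do not change if all the transfer functions are multiplied by $e^{\ii\phi(\nu)}$ and the source by $e^{-\ii\phi(\nu)}$. Only the finite length of the filters rules out this transformation. The $k$-th Fourier mode of $\phi$ pushes about $k$ coefficients of each filter out of $\{0,\ldots,L-1\}$, so the data determine this mode with a variance of order at least $1/(Mk)$. These variances add up to $(\log L)/M$. Section \ref{sec:var} makes this argument rigorous. The harder task is to show that there is no other obstruction. We first estimate the source on narrow frequency bands, with an unknown phase in each band (Section \ref{sec:local}). We then merge the bands two by two, at a cost $\mathcal O(1/M)$ per dyadic scale (Section \ref{sec:sync}).

\subsection{On the literature.}

The subspace and cross-relation methods \cite{MDCM95,XLTK95} identify two or more filters without common zeros exactly in the absence of noise. They are consistent when $N\to+\infty$ with $M$ and $L$ fixed, and Cram\'er-Rao bounds for this problem can be found in \cite{CS17}. Lee, Krahmer and Romberg \cite{LKR18} point out that these methods are very sensitive to noise when the filters are long. They obtain non-asymptotic guarantees by assuming that each filter lies in a known generic subspace of dimension much smaller than $L$. No such information is available here. To our knowledge, neither the optimal overlap for growing $L$ nor the role of $\log L$ had been established. A logarithm also appears in multi-reference alignment \cite{RBO21}, where it comes from an unknown discrete shift.

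For $L=1$, the threshold $\sqrt c$ and the value $q$ go back to \cite{BBP05,Paul07}, and the optimality of $q$ follows from \cite{Mio17}. The spectrum of pure noise block-Hankel matrices is studied in \cite{Lou16,LM17,LM20}, and perturbations of fixed rank in \cite{PLV16}. In our case the perturbation has rank $2L-1$. A detection test for a filtered source in the frequency domain is analysed in \cite{RVLM21}, for filters of uniformly short memory. Detection does not involve the phase $\phi$.

Several ideas of the proofs are borrowed. Section \ref{sec:var} adapts the argument of Mermin and Wagner \cite{MW66}. An obstruction of this type, as well as multiscale estimators, appear for group synchronization on grids in \cite{AMMSS18}. There, independent measurements of the relative phases are given, whereas here the same data have to serve at every scale. We use displacement structure in the sense of \cite{KKM79}. It was applied to blind identification in \cite{Ding97}, with the roles of the source and the filters exchanged. The choice of the number of outputs in Section \ref{sec:bayes} is a variant of the pinning argument of \cite{Mon08}, and the leave-one-out computation of Lemma \ref{le:jack} is familiar from algorithmic stability \cite{BE02}.

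\subsection{Assumptions, general notations, and background.}

\textbf{A common form for the two models.} Time is indexed by $\mathbb Z/N\mathbb Z$, and $\m Z$ is the cyclic delay, $(\m Z\m x)(n)=x(n-1)$. We set $\m g=\sqrt{ML}\,\m h$, $\sigma^2=\theta/(ML)$,
\[
\m S=[\m s,\m Z\m s,\ldots,\m Z^{L-1}\m s],\qquad \m G_m=\sum_{p}g_m(p)\m Z^p,
\]
and we write the observations $\m y=(\m y_m)_{m\le M}$ as
\[
\m y_m=\m x_m+\m w_m,\qquad \m x_m=\sigma\Om\m S\m g_m=\sigma\Om\m G_m\m s .
\]
In the circular model, $\Om=\m I$. In the stationary model, we prepend $L-1$ samples of independent noise, which carry no information, and we rename $N+L-1$ as $N$. Then $\Om$ is the diagonal projector that cancels the times $0,\ldots,L-2$. In both cases, the number of true samples is $\tr\Om$. Given $\m s$, the $\m y_m$ are i.i.d.\ centered Gaussian vectors with covariance
\[
\Sg=\m I+\sigma^2\Om\m S\m S^H\Om .
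\]

\begin{assum}
Except in Section \ref{sec:var}, $M\to+\infty$, $ML/N\to c\in(0,+\infty)$ and $(\log L)/M\to\beta<+\infty$. The parameter $\theta$ may be replaced by a sequence converging to $\theta$.
\end{assum}

Thus $L/N\to0$, so that the renaming of $N$ does not affect $c$, and $\log N=(\beta+o(1))M$.

\textbf{General notations.} We write $\m A^H$, $\overline{\m A}$, $\|\m A\|$ and $\|\m A\|_F$ for the conjugate transpose, the conjugate, the spectral norm and the Frobenius norm. A \emph{nice constant}, denoted $C$, depends only on $c$ and $\theta$. Inequalities involving nice constants are meant for $N$ large enough. A sequence of random variables is \emph{tame} if each of its moments is bounded. A tame sequence that converges in probability converges in every $L^p$, a fact that we use without comment.

For $\m b\in\mathbb C^{ML}$, we put $\m b(\nu)=(\sum_pb_m(p)e^{-2\ii\pi p\nu})_{m\le M}\in\mathbb C^M$, so that $\frac1L\sum_{l<L}\|\m b(l/L)\|^2=\|\m b\|^2$. The Fourier basis of $\mathbb C^N$ is $\m f_j=N^{-1/2}(e^{2\ii\pi jn/N})_n$. For an $N\times N$ matrix, $\m A_{jk}$ stands for $\m f_j^H\m A\m f_k$. A \emph{band} $B$ is an interval of $\mathbb Z/N\mathbb Z$, $\PI_B$ is the projector on the span of $(\m f_j)_{j\in B}$, and $\PI_B^\perp=\m I-\PI_B$. The model is invariant under \emph{modulation}, that is, the multiplication of $s(n)$, $h_m(n)$, $w_m(n)$ and $y_m(n)$ by $e^{2\ii\pi jn/N}$. Modulation translates the bands.

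\textbf{Background.} Let $\mu$ be the Marcenko-Pastur distribution with parameter $c$, let $\lambda_+=(1+\sqrt c)^2$ be its upper edge, and let $\tilde\mu=c\mu+(1-c)\delta_0$. Our only input on block-Hankel matrices is the following result (\cite[Theorem 1.1]{Lou16}, which is the white case of \cite{LM17}). If $\m W$ is the $ML\times N$ matrix with entries $N^{-1/2}w_m(n+p)$, where the $w_m(n)$ are i.i.d.\ standard complex Gaussian, and if $M\to+\infty$ and $ML/N\to c$, then the empirical eigenvalue distribution of $\m W\m W^H$ converges almost surely to $\mu$.

We set
\[
a=\frac\theta c,\qquad z=\frac{(1+\theta)(1+a)}a\ge\lambda_+,\qquad \tq=\frac{(\theta^2-c)_+}{\theta(1+\theta)} .
\]
The number $G=\int(z-\lambda)^{-1}d\mu$ is the smaller root of $z=1/G+1/(1-cG)$. The two roots are $1/(c+\theta)$ and $a/(1+\theta)$, whence
\begin{equation}\label{eq:mp}
\frac{1+\theta}a\int\frac{d\mu(\lambda)}{z-\lambda}=1-q,\qquad
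\frac{1+a}a\int\frac{d\tilde\mu(\lambda)}{z-\lambda}=1-\tq .
\end{equation}

We also use the following standard facts.
\begin{itemize}
\item A $1$-Lipschitz function of a standard complex Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2}$.
\item The Poincar\'e-Nash inequality $\Var f\le\E\|\nabla f\|^2$ holds for such a vector, and still holds if the vector is conditioned to lie in a convex set of positive measure \cite{BL76}.
\item A $d\times k$ standard Gaussian matrix $\m X$ satisfies $\E\|\m X\|\le C(\sqrt d+\sqrt k)$ and $\E\|k^{-1}\m X\m X^H-\m I\|\le C(\sqrt{d/k}+d/k)$ \cite{Ver18}.
\item For Hermitian matrices, $\|f(\m A)-f(\m A')\|_F\le\mathrm{Lip}(f)\|\m A-\m A'\|_F$.
\end{itemize}

\section{Hankel and displacement operators.}

Let $\m Y$ be the $ML\times N$ block-Hankel matrix whose entry $((m,p),n)$ is $N^{-1/2}y_m(n+p)$. We put $\m H=\m Y\m Y^H$ and $\tH=\m Y^T\overline{\m Y}$. As $\tH=\frac1N\sum_{m,p}\m Z^{-p}\m y_m\m y_m^H\m Z^p$, we have
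\begin{equation}\label{eq:fourier}
\tH_{jk}=\kappa(j-k)\sum_m(\m f_j^H\m y_m)(\m y_m^H\m f_k),\qquad \kappa(d)=\frac1N\sum_{p<L}e^{2\ii\pi pd/N}.
\end{equation}
For $0\le l<L$, let $I_l$ be the band $\{j:l/L\le j/N<(l+1)/L\}$. Its size lies between $N/(2L)$ and $2N/L$.

\begin{lem}\label{le:norms}
It holds that
\begin{equation}\label{eq:normS}
\|\m S\|^2\le e^{4\pi}L\max_l\|\PI_{I_l}\m s\|^2 .
\end{equation}
The variables $\|\Sg\|$, $\|\m Y\|$, $\max_j\|\m h(j/N)\|$ and $\max_l\|\m h(l/L)\|$ are tame, and the last one is at most $1+\sqrt\beta+o_P(1)$.
\end{lem}

\begin{proof}
Let $\hat{\m y}_j=(\m f_j^H\m y_m)_{m\le M}$, and let $\widehat{\m Y}_l$ be the matrix with columns $(\hat{\m y}_j)_{j\in I_l}$. For $\m b\in\mathbb C^{ML}$, $\m f_j^H\m Y^T\overline{\m b}=N^{-1/2}\m b(j/N)^H\hat{\m y}_j$. If $j/N=(l+\delta)/L$ with $0\le\delta<1$, then
\[
\m b(j/N)=\sum_{t\ge0}\frac{(-2\ii\pi\delta)^t}{t!}\,\m b^{(t)}(l/L),\qquad b^{(t)}_m(p)=(p/L)^tb_m(p).
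\]
Since $\|\m b^{(t)}\|\le\|\m b\|$, the triangle inequality gives $\|\m Y\|\le e^{2\pi}\sqrt{L/N}\max_l\|\widehat{\m Y}_l\|$. Applied to the single series $\m s$, for which $\m Y$ is $N^{-1/2}\m S^T$ up to permutations, this bound is (\ref{eq:normS}).

Gaussian concentration and a union bound, together with $\log N=\mathcal O(M)$, give the claims on $\Sg$ and $\m h$. Given $\m s$, $\|\widehat{\m Y}_l\|$ is at most $\|\Sg\|^{1/2}$ times the norm of an $M\times|I_l|$ standard Gaussian matrix. The same argument therefore applies to $\m Y$.
\end{proof}

\begin{lem}\label{le:mp}
For each Lipschitz function $\psi$ on $\mathbb R^+$, $\frac1{ML}\tr\psi(\m H)\to\int\psi\,d\mu$ and $\psi(\tH)_{jj}\to\int\psi\,d\tilde\mu$ in $L^2$, uniformly in $j$.
\end{lem}

\begin{proof}
The first claim follows from the second one. As $\|\m Y\|$ is tame, we may assume that $\psi$ has compact support. Then $t\mapsto\psi(t^2)$ is Lipschitz. Using the Hermitian dilation of $\m Y$ and the identity $\|\m Y\|_F^2=\frac LN\|\m y\|^2$, we see that $\m y\mapsto\psi(\tH)$ is $\mathcal O(\sqrt{L/N})$-Lipschitz for the Frobenius norm.

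Since $\E\|\m x\|^2\le\theta N$, replacing $\m y$ by $\m w$ changes $\psi(\tH)$ by a matrix whose mean squared Frobenius norm is $\mathcal O(L)$. By modulation invariance, each diagonal entry changes by $o(1)$ in $L^2$. For $\m y=\m w$, the variance of $\psi(\tH)_{jj}$ is $\mathcal O(L/N)$ by the Poincar\'e-Nash inequality, and its mean is $\frac1N\E\tr\psi(\tH)$. This mean tends to $\int\psi\,d\tilde\mu$, because deleting the last $L-1=o(N)$ columns of $\m Y$ leaves a matrix of the form $\m W$.
\end{proof}

We now introduce the matrices that carry the phase information. For a band $B$, let $\m P_B$ be the projector on
\[
\mathcal E_B=\{\m u:\PI_B\m u=\m u,\ u(0)=u(L-1)=0\},
\]
and define
\begin{align*}
\m D_B&=\frac1{|B|}\m P_B\Om\left(\m s\m s^H-\m Z^L\m s\m s^H\m Z^{-L}\right)\Om\m P_B,\\
\m D_{B,m}&=\frac1{\sigma^2|B|}\m P_B\left(\m y_m\m y_m^H-\m Z\m y_m\m y_m^H\m Z^H\right)\m P_B .
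\end{align*}

\begin{lem}\label{le:disp}
(i) $\m D_{B,m}$ is a function of $\PI_B\m y_m$, and $\E[\m D_{B,m}|\m s]=\m D_B$. Moreover, $\m D_{B,m}$ is the sum of two matrices of the form $\m A_1\m y_m\m y_m^H\m A_2$, where $\m A_1,\m A_2$ are deterministic and have norms at most $C$. In particular, for deterministic $\m A$ and $\m A'$,
\begin{equation}\label{eq:varD}
\E\left[\|\m A(\m D_{B,m}-\m D_B)\m A'\|_F^2\,\middle|\,\m s\right]\le C\|\Sg\|^2\|\m A\|_F^2\|\m A'\|_F^2 .
\end{equation}
(ii) Let $B',B''$ be the two halves of $B$, and let $\m u'\in\mathcal E_{B'}$ and $\m u''\in\mathcal E_{B''}$. Then the $2\times2$ matrix $\m F=[\m u',\m u'']^H\m D_B[\m u',\m u'']$ has diagonal entries $\frac12\m u'^H\m D_{B'}\m u'$ and $\frac12\m u''^H\m D_{B''}\m u''$, and $\det\m F\le0$.
\end{lem}

\begin{proof}
The diagonal matrices $\Om$ and $\m Z\Om\m Z^H$ can differ only at times $0$ and $L-1$, so they agree on $\mathcal E_B$. The conditional mean then follows from the telescopic identity $\m S\m S^H-\m Z\m S\m S^H\m Z^H=\m s\m s^H-\m Z^L\m s\m s^H\m Z^{-L}$.

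Next, choose $j\in B$ and put $\m Z_B=e^{2\ii\pi j/N}\m Z\PI_B$, so that $\|\PI_B-\m Z_B\|\le2\pi|B|/N$. We have
\[
\sigma^2|B|\,\m D_{B,m}=\m P_B\left((\PI_B-\m Z_B)\m y_m\m y_m^H\PI_B+\m Z_B\m y_m\m y_m^H(\PI_B-\m Z_B)^H\right)\m P_B ,
\]
and $\sigma^2N\to a$. This proves (i), since (\ref{eq:varD}) is then a Gaussian fourth moment bound. For (ii), note that $\mathcal E_{B'}$ and $\mathcal E_{B''}$ are contained in $\mathcal E_B$, and that $\m F=\m v_1\m v_1^H-\m v_2\m v_2^H$ for two vectors of $\mathbb C^2$. Hence $\det\m F=-|\det[\m v_1,\m v_2]|^2$.
\end{proof}

\section{Posterior variance evaluations}\label{sec:var}

In this section the dimensions are arbitrary. Let $\lambda$ be the largest eigenvalue of $\E[\m h\m h^H|\m y]$, let $\m u$ be a corresponding unit eigenvector, and let $\m v=\sqrt\lambda\,\m u$. Then $\rho_N=\E\lambda=\E|\m u^H\m h|^2$. We denote by $\m J$ the unitary matrix that cyclically delays the $L$ coefficients of each filter, and we define
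\[
U_k=(\m h^H\m v)\,(\m J^k\m v)^H\m h,\qquad \mathcal V=\sum_{k=1}^{L-1}\E\Var(U_k|\m y).
\]

\begin{prop}\label{prop:MW}
It holds that $\mathcal V\le24$ and
\begin{equation}\label{eq:MW}
\rho_N^4\log L\le4+32\,\theta\,\frac{\tr\Om}L\,\mathcal V .
\end{equation}
\end{prop}

This gives Theorem \ref{th:finite}, and hence the case $\beta=+\infty$ of Theorem \ref{th:main}.

\begin{proof}
By Parseval's identity, for each $\m b\in\mathbb C^{ML}$,
\begin{equation}\label{eq:parseval}
\sum_{k=0}^{L-1}|(\m J^k\m v)^H\m b|^2=\frac1L\sum_{l=0}^{L-1}|\m v(l/L)^H\m b(l/L)|^2 .
\end{equation}
Since $\m v\m v^H\le\E[\m h\m h^H|\m y]$, we have $\|\m v(\nu)\|^2\le\E[\|\m h(\nu)\|^2|\m y]$ and $\|\m v\|^2\le\E[\|\m h\|^2|\m y]$. Both $\|\m h(\nu)\|^2$ and $\|\m h\|^2$ are averages of standard exponential variables, so their $p$-th moments are at most $p!$. H\"older's inequality and (\ref{eq:parseval}) therefore give
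\[
\mathcal V\le\sum_k\E|U_k|^2\le24,\qquad \sum_k\gamma_k\le2,\quad\text{where }\gamma_k=\E|(\m J^k\m v)^H\m h|^2 .
\]

Fix $1\le k<L$ and $\alpha\in\{1,\ii\}$. Consider the Hermitian matrices $\bs\Phi_\alpha=\alpha\m J^k+\bar\alpha\m J^{-k}$ and $\bs\Phi_\alpha'=\alpha\m Z^k+\bar\alpha\m Z^{-k}$. The pair $\m h_t=e^{\ii t\bs\Phi_\alpha}\m h$, $\m s_t=e^{-\ii t\bs\Phi'_\alpha}\m s$ has the same law as $(\m h,\m s)$. Let $\m x_t$ be the corresponding noiseless output.

Delays commute with convolution. Hence the derivative $\dot{\m x}$ of $\m x_t$ at $t=0$ is the output produced by $\m s$ and the filters $\ii(\bs\Phi_\alpha\m h_m-\bs\Phi'_\alpha\m h_m)$, where vectors of length $L$ are padded with zeros. Now $\m J^{\pm k}$ and $\m Z^{\pm k}$ act differently on at most $k$ of the $L$ coefficients. The total mean energy of these filters is thus at most $16k/L$, and
\[
\E\|\dot{\m x}\|^2\le16\,\theta k\,\tr\Om/L .
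\]

Let $F(\m y,\m h)=\m h^H\m A(\m y)\m h-\phi(\m y)$, with $\m A$ and $\phi$ bounded. The quantity $\E\int F(\m y,\m h_t)e^{-\|\m y-\m x_t\|^2}d\m y$ does not depend on $t$. Differentiating at $t=0$, we obtain
\[
\ii\,\E\,\m h^H(\m A\bs\Phi_\alpha-\bs\Phi_\alpha\m A)\m h=-\E\left[F\cdot2\,\mathrm{Re}(\m w^H\dot{\m x})\right].
\]
By truncation, this identity extends to $\m A=\m v\m v^H\m J^{-k}$ and $\phi=\E[U_k|\m y]$, for which $F=U_k-\E[U_k|\m y]$. We have $\E(2\,\mathrm{Re}\,\m w^H\dot{\m x})^2=2\E\|\dot{\m x}\|^2$ and $\m J^k=\frac12(\bs\Phi_1-\ii\bs\Phi_\ii)$. The Cauchy-Schwarz inequality thus gives
\[
\left|\E\,\m h^H(\m A\m J^k-\m J^k\m A)\m h\right|^2\le32\,\theta k\,\frac{\tr\Om}L\,\E\Var(U_k|\m y).
\]
The expectation on the left equals $\E\lambda^2-\gamma_k\ge\rho_N^2-\gamma_k$, so the left hand side is at least $\rho_N^4-2\gamma_k$. Dividing by $k$ and summing over $k$ yields (\ref{eq:MW}).
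\end{proof}

\section{The filters and the source as approximate eigenvectors}

The next result identifies the value $q$, and reduces the estimation of $\m h$ to that of $\m s$.

\begin{prop}\label{prop:q}
(i) If $\m P$ is a projector that depends only on $\m y$ and has rank $o(N)$, then $\|\m P\m h\|^2\le q+o_P(1)$.

(ii) Let $\theta>\sqrt c$ and $\delta>0$. From $\m y$ and any function $\m u$ of $\m y$ with $\|\m u\|\le1$, one can compute in polynomial time a vector $\hat{\m h}$ with $\|\hat{\m h}\|\le1$ such that
\[
\E|\hat{\m h}^H\m h|^2=\frac z{z+\delta}\,\frac q{\tq}\,\frac{\E|\m u^H\m s|^2}N+o(1).
\]
\end{prop}

The proof rests on the following lemma, which avoids any study of individual outlying eigenvalues.

\begin{lem}\label{le:stein}
Let $\m A$ be a matrix that depends only on $\m y$ and has bounded norm. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\m A$ has rank $o(N)$, then $\|\m A(z-\m H)\m h\|\to0$ or $N^{-1/2}\|\m A(z-\tH)\m s\|\to0$, according to the size of $\m A$.
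\item[(ii)] $\m h^H\m A(z-\m H)\m h-\frac{1+\theta}a\frac{\tr\m A}{ML}\to0$.
\item[(iii)] If $\m A=\PI_B\m A\PI_B$ for a deterministic band with $|B|\to+\infty$, then $\frac1{|B|}\left(\m s^H\m A(z-\tH)\m s-\frac{1+a}a\tr\m A\right)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bs\Gamma=\m I_M\otimes(\m I+\sigma^2\m S^H\Om\m S)$ and $\widetilde{\bs\Gamma}=\m I+\sigma^2\sum_m\m G_m^H\Om\m G_m$. Their norms are tame by Lemma \ref{le:norms}, because $\sigma^2\sum_m\m G_m^H\m G_m$ has eigenvalues $\theta\|\m h(j/N)\|^2$. Define
\[
\bs\xi=\bs\Gamma\m g-\sigma(\m S^H\Om\m y_m)_{m\le M},\qquad \bs\eta=\widetilde{\bs\Gamma}\m s-\sigma\sum_m\m G_m^H\Om\m y_m .
\]
The model is linear in $\m g$ when $\m s$ is given, and conversely. Therefore $\bs\xi\sim\mathcal N_{\mathbb C}(0,\bs\Gamma)$ given $(\m y,\m s)$, and $\bs\eta\sim\mathcal N_{\mathbb C}(0,\widetilde{\bs\Gamma})$ given $(\m y,\m g)$. We claim that
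\begin{equation}\label{eq:score}
\bs\xi=(1+a)\m g-\sqrt a\,\m Y\overline{\m s}+\m e,\qquad \bs\eta=(1+\theta)\m s-\sqrt a\,\m Y^T\overline{\m g}+\tilde{\m e},
\end{equation}
with $\E\|\m e\|^2+\E\|\tilde{\m e}\|^2=o(N)$. As $\|\m Y\|$ is tame, it is enough to check this with $\sigma^2N$ and $\sigma^2ML$ in place of $a$ and $\theta$. In that case
\begin{align*}
\m e_m&=\sigma^2(\m S^H\Om\m S-N\m I)\m g_m+\sigma\m S^H(\m I-\Om)\m w_m,\\
\tilde{\m e}&=\Big(\sigma^2\sum_m\m G_m^H\m G_m-\theta\m I\Big)\m s-\sigma^2\sum_m\m G_m^H(\m I-\Om)\m G_m\m s+\sigma\sum_m\m G_m^H(\m I-\Om)\m w_m .
\end{align*}
Since $\E\|\m S^H\Om\m S-N\m I\|_F^2\le L^2N+L^3$, we get $\E\|\m e\|^2=\mathcal O(L)$. In $\tilde{\m e}$, the first matrix has mean squared Frobenius norm $\theta^2N/M$. The second one is positive, with tame norm and trace at most $\theta L\|\m h\|^2$. The last term has mean energy at most $\theta L$. This proves the claim.

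Eliminating $\m s$, and then $\m g$, from (\ref{eq:score}) gives
\begin{align*}
a(z-\m H)\m g&=(1+\theta)\bs\xi+\sqrt a\,\m Y\overline{\bs\eta}+\m r,\\
a(z-\tH)\m s&=(1+a)\bs\eta+\sqrt a\,\m Y^T\overline{\bs\xi}+\tilde{\m r},
\end{align*}
where $\E\|\m r\|^2+\E\|\tilde{\m r}\|^2=o(N)$. By modulation invariance, $\E\|\PI_B\tilde{\m r}\|^2=o(|B|)$.

Statement (i) follows, because the conditional means of $\|\m A\bs\xi\|^2$, $\|\m A\m Y\overline{\bs\eta}\|^2$ and their analogues are at most tame multiples of the rank of $\m A$. For (ii), note that $\m g-\bs\Gamma^{-1}\bs\xi$ is a function of $(\m y,\m s)$. The formula for the variance of a Gaussian polynomial of degree two then gives
\[
\E|\m g^H\m A\bs\xi-\tr\m A|^2=\E\,\m g^H\m A\bs\Gamma\m A^H\m g=\mathcal O(N).
\]
Conditioning on $(\m y,\m g)$ shows that $\E|\m g^H\m A\m Y\overline{\bs\eta}|^2=\mathcal O(N)$, and (ii) follows. The proof of (iii) is the same, with $\mathcal O(|B|)$ in place of $\mathcal O(N)$, since $\|\m A^H\m s\|\le\|\m A\|\,\|\PI_B\m s\|$.
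\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:q}]
Let $\chi:\mathbb R^+\to[0,1]$ be Lipschitz, equal to $1$ near $z$, and supported in $[z-\delta,z+\delta]$. The functions $(1-\chi)/(z-\lambda)$ and $(1-\chi^2)/(z-\lambda)$ are bounded and Lipschitz. Lemma \ref{le:stein}(i) gives $\|\m P(\m I-\chi(\m H))\m h\|\to0$. Lemmas \ref{le:stein}(ii) and \ref{le:mp} give
\[
\|\chi(\m H)\m h\|^2\to1-\frac{1+\theta}a\int\frac{1-\chi(\lambda)^2}{z-\lambda}\,d\mu(\lambda).
\]
By (\ref{eq:mp}), the right hand side tends to $q$ as $\delta\to0$. This proves (i).

For (ii), put $\m u_1=\chi(\tH)\m u$ and $\hat{\m h}=(z+\delta)^{-1/2}\m Y\overline{\m u}_1$. Then $\|\hat{\m h}\|^2=\m u_1^H\tH\m u_1/(z+\delta)\le1$. The variable $\m u_1^H\bs\eta$ is tame, so (\ref{eq:score}) and Lemma \ref{le:stein}(i) yield
\[
\sqrt a\,\m u_1^H\m Y^T\overline{\m g}=(1+\theta)\m u_1^H\m s+o_P(\sqrt N)=(1+\theta)\m u^H\m s+o_P(\sqrt N).
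\]
Hence $|\hat{\m h}^H\m h|^2=\frac{(1+\theta)^2}{\theta(z+\delta)}\frac{|\m u^H\m s|^2}N+o_P(1)$. It remains to note that $\frac{(1+\theta)^2}{\theta z}=q/\tq$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{th:main}.}

We return to the notations $\lambda,\m u,\m v$ of Section \ref{sec:var}. Let $\m P$ be the projector on the span of the $\m J^k\m u$, which has rank at most $L=o(N)$. Write $\m P\m h=\alpha\m u+\m h'$, where $\alpha=\m u^H\m h$. Proposition \ref{prop:q}(i) states that
\begin{equation}\label{eq:budget}
|\alpha|^2+\|\m h'\|^2\le q+o_P(1).
\end{equation}
As $\rho_N=\E|\alpha|^2$, we get $\limsup\rho_N\le q$. This completes the proof of Theorem \ref{th:main}(i). Next,
\[
U_k-q\,(\m J^k\m v)^H\m v=(\m J^k\m v)^H\m b,\qquad \m b=\sqrt\lambda\left((|\alpha|^2-q)\m u+\bar\alpha\,\m h'\right),
\]
and the term subtracted from $U_k$ depends only on $\m y$. By (\ref{eq:parseval}), $\mathcal V\le\E[\max_l\|\m v(l/L)\|^2\|\m b\|^2]$. Lemma \ref{le:norms} shows that the maximum is at most $(1+\sqrt\beta)^2+o_P(1)$. Moreover $\lambda\le1+o_P(1)$, so that (\ref{eq:budget}) gives
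\[
\|\m b\|^2=\lambda\left((q-|\alpha|^2)^2+|\alpha|^2\|\m h'\|^2\right)\le q-|\alpha|^2+o_P(1).
\]
Therefore $\mathcal V\le(1+\sqrt\beta)^2(q-\rho_N)+o(1)$. Dividing (\ref{eq:MW}) by $M$ gives the upper bound in (\ref{eq:main}).

\section{The narrow band estimators.}\label{sec:local}

From now on, $\theta>\sqrt c$. Given a constant $K\ge2$, let $R$ be the largest integer such that $2^R\le\max(1,L/K)$, and let $n_0=\lfloor2^{-R}N\rfloor$. Then $N/(2L)\le n_0\le2KN/L$, and either $n_0=N$ or $n_0\ge KN/(2L)$.

\begin{prop}\label{prop:local}
For each $\epsilon>0$ smaller than a nice constant, there exists $K$ with the following property. For each band $B$ of size $n_0$, one can compute in polynomial time, from $(\PI_B\m y_m)_{m\le(1-\epsilon)M}$, a unit vector $\m u_B\in\mathcal E_B$ such that
\[
\E\left(\tq-\m u_B^H\m D_B\m u_B\right)_+\le C\epsilon .
\]
\end{prop}

The proof occupies this section. By modulation invariance, it is enough to treat one band. We write $X\simeq X'$ if $\lim_{K\to\infty}\limsup_N\Pb(|X-X'|>\delta)=0$ for each $\delta>0$. Let $\tH_B$ be the compression of $\tH$ to the range of $\PI_B$, with functions of $\tH_B$ extended by $0$ on the orthogonal complement. By (\ref{eq:fourier}), $\tH_B$ depends only on the $\PI_B\m y_m$.

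\smallskip
\emph{Step 1: the band decouples from its complement.} We show that
\begin{equation}\label{eq:off}
\frac1{n_0}\E\|\PI_B\tH\PI_B^\perp\m s\|^2+\frac1{n_0}\E\|\PI_B\tH\PI_B^\perp\|_F^2=\mathcal O\Big(\frac{\log K}K\Big).
\end{equation}
This is trivial if $n_0=N$. Otherwise, let $\m b$ be a function of $\m s$, and let $j\in B$. By (\ref{eq:fourier}),
\[
\m f_j^H\tH\PI_B^\perp\m b=\sum_m(\m f_j^H\m y_m)(\m y_m^H\m b_j),\qquad \m b_j=\sum_{k\notin B}\kappa(j-k)(\m f_k^H\m b)\m f_k .
\]
Given $\m s$, the $M$ terms are i.i.d.\ with variance at most $\|\Sg\|^2\|\m b_j\|^2$. Their mean is $\m f_j^H(\Sg-\m I)\m b_j$, because $\m b_j\perp\m f_j$. The conditional second moment of the sum is therefore at most
\[
M\|\m b_j\|^2\left(\|\Sg\|^2+M(\Sg-\m I)_{jj}\|\Sg\|\right).
\]
The bracket is tame, since $M(\Sg-\m I)_{jj}=\frac\theta L\sum_p|\m f_j^H\Om\m Z^p\m s|^2$. Taking $\m b=\m s$ and $\m b=\m f_k$, we bound the left hand side of (\ref{eq:off}) by a constant times
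\[
\frac M{n_0}\sum_{j\in B,\,k\notin B}|\kappa(j-k)|^2\le\frac M{n_0}\sum_{d\ne0}\min(|d|,n_0)\min\Big(\frac LN,\frac1{2|d|}\Big)^2=\mathcal O\Big(\frac{\log K}K\Big).
\]

\smallskip
\emph{Step 2: a small subspace captures the source.} Fix a compactly supported Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ near $z$ and to $0$ on $[0,(\lambda_++z)/2]$. Let $\varphi\in\{\chi,\chi^2\}$, $\psi=(1-\varphi)/(z-\lambda)$, $\m U\in\{\m I,\m Z^{-L}\}$ and $\m A=\m U\psi(\tH_B)$.

The matrix $\psi(\tH_B)$ is a diagonal block of $\psi(\PI_B\tH\PI_B+\PI_B^\perp\tH\PI_B^\perp)$. By (\ref{eq:off}) and Lemma \ref{le:mp}, it follows that $\frac1{n_0}\sum_{j\in B}|\psi(\tH_B)_{jj}-\int\psi\,d\tilde\mu|^2\simeq0$. The matrix $\m U$ is diagonal in the Fourier basis. Using (\ref{eq:off}), Lemma \ref{le:stein}(iii) and (\ref{eq:mp}), we obtain
\[
\frac{\m s^H\m U(\PI_B-\varphi(\tH_B))\m s}{n_0}\simeq\frac{\m s^H\m A(z-\tH)\m s}{n_0}\simeq\frac{1+a}a\,\frac{\tr\m A}{n_0}\simeq(1-\tq)\frac{\tr\m U\PI_B}{n_0}.
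\]
We also have $\m s^H\m U\PI_B\m s/n_0\simeq\tr\m U\PI_B/n_0$. The geometric sum $\tr\m Z^{-L}\PI_B$ vanishes if $n_0=N$, and otherwise has modulus at most $N/(2L)\le n_0/K$. Hence the vector $\m b=n_0^{-1/2}\chi(\tH_B)\m s$ satisfies
\[
\|\m b\|^2\simeq\tq,\qquad n_0^{-1/2}\m s^H\m b\simeq\tq,\qquad n_0^{-1/2}(\m Z^L\m s)^H\m b\simeq0 .
\]
Now $\|\m P_B\Om-\PI_B\|_F^2\le4+2n_0L/N=o(n_0)$. Thus $\m P_B\Om$ and $\PI_B$ agree on $\m s$ and on $\m Z^L\m s$ up to $o_P(\sqrt{n_0})$, and
\[
(\m P_B\m b)^H\m D_B(\m P_B\m b)\simeq\tq^2,\qquad \|\m P_B\m b\|^2\le\|\m b\|^2\simeq\tq .
\]
Let $\mathcal F\subset\mathcal E_B$ be the range of $\m P_B\chi(\tH_B)$, or a fixed line of $\mathcal E_B$ if this range is $\{0\}$. We have shown that the largest eigenvalue $\lambda_{\mathcal F}$ of the compression of $\m D_B$ to $\mathcal F$ satisfies $(\tq-\lambda_{\mathcal F})_+\simeq0$. Moreover, by Jensen's inequality in an eigenbasis of $\tH_B$ and by Lemma \ref{le:mp},
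\[
\dim\mathcal F\le1+C\tr(\tH_B-\lambda_+)_+\le1+C\sum_{j\in B}\big((\tH-\lambda_+)_+\big)_{jj}=o_P(M)
\]
for each fixed $K$.

\smallskip
\emph{Step 3: choice of a vector in $\mathcal F$.} We apply Step 2 to the first $\lfloor(1-2\epsilon)M\rfloor$ outputs only. This multiplies $\theta$ and $c$ by $1-2\epsilon$, and changes $\tq$ by at most $C\epsilon$. We then average $\m D_{B,m}$ over the next $\lfloor\epsilon M\rfloor$ outputs, which are independent of $\mathcal F$ given $\m s$. By Lemma \ref{le:disp}(i), the compression to $\mathcal F$ of the error of this average is controlled by errors of sample covariance matrices in dimension $2\dim\mathcal F=o_P(M)$. Its norm is therefore $o_P(1)$.

Let $\m u_B$ be a top unit eigenvector of the compressed average. Then $\m u_B^H\m D_B\m u_B\ge\lambda_{\mathcal F}-o_P(1)$. As $\|\m D_B\|$ is tame uniformly in $K$, the proposition follows by taking $K$ large.

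\section{Convergence towards the optimal overlap.}\label{sec:sync}

We now prove the lower bound in (\ref{eq:main}) and Theorem \ref{th:main}(iii). We may assume that $\beta\le1$. Fix $\epsilon$, and take $K$, $R$ and $n_0$ as in Proposition \ref{prop:local}. The first $2^Rn_0\ge N-L$ frequencies form the root of a dyadic tree of bands. A band $B$ of level $r$ has size $2^rn_0$, and its halves are denoted by $B'$ and $B''$. Let $\mathcal Y_B$ be the $\sigma$-field generated by $(\PI_B\m y_m)_{m\le M}$.

Let $\mathcal G$ be the set of vectors $\m s$ such that $\|\PI_I\m s\|^2$, $\|\PI_I\Om\m s\|^2$ and $\|\PI_I\Om\m Z^L\m s\|^2$ are at most $C_0|I|$ for each band with $|I|\ge N/(2L)$. This set is convex and invariant under modulation. By Gaussian concentration, $\Pb(\m s\in\mathcal G)\to1$ for a suitable nice constant $C_0$. On $\mathcal G$, we have $\|\Sg\|\le C$ by (\ref{eq:normS}), and $\|\m D_B\|_F\le C$ for each band of the tree.

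\emph{In this section, all probabilities are conditioned on $\m s\in\mathcal G$.} Proposition \ref{prop:local} remains valid. If $B$ is the root, any $\m u\in\mathcal E_B$ satisfies $\m u^H\m D_B\m u\le|(\Om\m u)^H\m s|^2/|B|$. By Proposition \ref{prop:q}(ii), it is therefore enough to construct a function $\m u\in\mathcal E_B$ of $\m y$, with $\|\m u\|\le1$, for which $\E\,\m u^H\m D_B\m u$ is close to $\tq$.

\subsection{Propagation of the errors}

Two bands can be merged accurately only if their overlaps are not too small, and rare failures could be amplified from one level to the next. The two lemmas below exclude this.

\begin{lem}\label{le:weak}
If the $B_i$ are disjoint bands and each $F_i$ is real, bounded and $\mathcal Y_{B_i}$-measurable, then $\Var(\sum_iF_i)\le C\sum_i\Var F_i$.
\end{lem}

\begin{proof}
Let $F=\sum_iF_i$ and $f(\m x)=\E[F|\m x]$. The derivative of $f$ in a direction $\m e$ is $\E[F\cdot2\,\mathrm{Re}(\m w^H\m e)|\m x]$, so that $\|\nabla f\|^2\le2\Var(F|\m x)$. Given $\m s$, the vector $\m x$ is Gaussian with covariance at most $C\m I$. Hence $\Var(f(\m x)|\m s)\le C\,\E[\|\nabla f\|^2|\m s]$.

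For deterministic $\m e\in\mathbb C^N$, we have $\E\sum_m\|\sigma\Om\m G_m\m e\|^2\le\theta\|\m e\|^2$. The gradient of $\m s\mapsto\E[f(\m x)|\m s]$ thus has squared norm at most $\theta\,\E[\|\nabla f\|^2|\m s]$. The Poincar\'e-Nash inequality on $\mathcal G$ now gives $\Var F\le C\,\E\Var(F|\m x)$. Given $\m x$, the $F_i$ are independent, so that $\E\Var(F|\m x)\le\sum_i\Var F_i$.
\end{proof}

\begin{lem}\label{le:prop}
There is a nice constant $\delta_0>0$ with the following property. Let $\lambda_B$ and $X_B$ be real $\mathcal Y_B$-measurable variables bounded by a nice constant. Let $p_r$ be the maximum of $\Pb(\lambda_B<\tq/4)$ over the bands of level $r$. Assume that $\E(\tq-\lambda_B)_+\le\tau_0$ at level $0$, and that at each level $r\ge1$,
\begin{equation}\label{eq:rec}
\begin{gathered}
\lambda_B\ge\tfrac12(\lambda_{B'}+\lambda_{B''})+X_B,\\
\E X_B\ge-\tau_r-Cp_{r-1},\qquad \E X_B^2\le\tau_r+\delta_0\,p_{r-1},
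\end{gathered}
\end{equation}
where the $\tau_r$ are non negative. Then $\E\lambda_B\ge\tq-C\tau$ at the root, with $\tau=\sum_{r=0}^R\tau_r$.
\end{lem}

\begin{proof}
We may assume that $\tau$ is smaller than any prescribed nice constant. At level $0$, put $X_B=-(\tq-\lambda_B)_+$, so that $\E X_B^2\le C\tau_0$. For $B$ of level $r$, iterating (\ref{eq:rec}) gives
\[
\lambda_B\ge\Lambda_B:=\tq+\sum_{j=0}^r2^{j-r}\sum_{A\subset B,\ A\text{ of level }j}X_A .
\]
Let $d_j$ be the maximum of $\E X_A^2$ at level $j$. Lemma \ref{le:weak}, applied level by level, yields
\[
\Var\Lambda_B\le C\Big(\sum_{j\le r}2^{(j-r)/2}d_j^{1/2}\Big)^2\le C\sum_{j\le r}2^{(j-r)/2}d_j .
\]
Suppose that $\E\Lambda_B\ge\tq/2$ for all bands of level at most $r$, which is true for $r=0$. By Chebyshev's inequality,
\[
\sum_{j\le r}p_j\le C_1\sum_{j\le r}d_j\le C\tau+C_1\delta_0\sum_{j<r}p_j ,
\]
where $C_1$ is a nice constant. With $\delta_0=1/(2C_1)$, we get $\sum_{j\le r}p_j\le C\tau$. By (\ref{eq:rec}), $\E\Lambda_B\ge\tq-C\tau\ge\tq/2$ at level $r+1$, with $C$ independent of $r$. The lemma follows by induction.
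\end{proof}

\subsection{Proof of the lower bound in (\ref{eq:main}).}\label{sec:bayes}

Fresh outputs cannot be spent at each level when $M$ is of order $\log L$. Instead, we use the same outputs throughout, and exploit the fact that conditional expectations depend little on any single output.

Let $\mathcal Y_B^k$ be generated by $(\PI_B\m y_m)_{m\le k}$, and let $\hD_B^k=\E[\m D_B|\mathcal Y_B^k]$. By modulation invariance, $\iota_r(k)=\E\|\hD_B^k-\hD_B^{k-2}\|_F^2$ depends only on the level $r$ of $B$. Since $(\hD_B^k)_k$ is a bounded martingale, $\sum_k\iota_r(k)\le C$. We can therefore fix an integer $k\in[(1-\epsilon)M,M]$ such that the numbers $\omega_r=1/k+\iota_r(k)$ satisfy
\begin{equation}\label{eq:pin}
\sum_{r=0}^R\omega_r\le C\,\frac{R+1}{\epsilon M}.
\end{equation}
We write $\hD_B$ for $\hD_B^k$.

\begin{lem}\label{le:jack}
Let $B$ have level $r\ge1$, and let $\m A=\hD_{B'}+\hD_{B''}$. Then
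\[
\E\|\m A(\m D_B-\hD_B)\m A\|_F^2+\E\|\hD_{B'}(\m D_{B'}-\hD_{B'})\hD_{B'}\|_F^2\le C\omega_{r-1}.
\]
\end{lem}

\begin{proof}
We treat the first term. The second one is obtained by replacing $(B,\m A)$ with $(B',\hD_{B'})$. Let $\m A_m$ and $\m A_{mm'}$ be defined like $\m A$, with output $m$, respectively outputs $m$ and $m'$, removed from the conditioning. All these matrices have Frobenius norm at most $C$. By exchangeability of the outputs,
\[
\E\|\m A-\m A_m\|_F^2+\E\|\m A_m-\m A_{mm'}\|_F^2\le C\omega_{r-1}.
\]
The matrix $\m A\hD_B\m A$ is the best $\mathcal Y_B^k$-measurable approximation of $\m A\m D_B\m A$. It is thus enough to bound the error of the approximation $\frac1k\sum_{m\le k}\m A_m\m D_{B,m}\m A_m$. With $\bs\Delta_m=\m D_{B,m}-\m D_B$, this error is
\[
\frac1k\sum_{m\le k}\left(\m A_m\m D_B\m A_m-\m A\m D_B\m A\right)+\frac1k\sum_{m\le k}\m A_m\bs\Delta_m\m A_m .
\]
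The first average has mean squared norm at most $C\omega_{r-1}$. In the mean squared norm of the second one, the diagonal terms contribute at most $C/k$ by (\ref{eq:varD}).

For $m\ne m'$, put $\m N_{mm'}=\m A_m\bs\Delta_m\m A_m-\m A_{mm'}\bs\Delta_m\m A_{mm'}$. The matrix $\bs\Delta_m$ is centered given $\m s$ and the other outputs, and $\m A_{mm'}\bs\Delta_m\m A_{mm'}$ does not involve output $m'$. The same holds with $m$ and $m'$ exchanged. Hence, for the Frobenius inner product,
\[
\E\langle\m A_m\bs\Delta_m\m A_m,\m A_{m'}\bs\Delta_{m'}\m A_{m'}\rangle=\E\langle\m N_{mm'},\m N_{m'm}\rangle .
\]
Finally, (\ref{eq:varD}) gives $\E\|\m N_{mm'}\|_F^2\le C\,\E\|\m A_m-\m A_{mm'}\|_F^2\le C\omega_{r-1}$.
\end{proof}

We apply Lemma \ref{le:prop} to
\[
\lambda_B=\max\{\m u^H\hD_B\m u:\m u\in\mathcal E_B,\ \|\m u\|\le1\}.
\]
At level $0$, Proposition \ref{prop:local} and Jensen's inequality allow us to take $\tau_0=C\epsilon$. Fix a nice constant $\delta\le\tq/4$ such that $3\delta^2\le\delta_0$, and let $B$ have level $r\ge1$.

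If $\lambda_{B'}\ge\delta$, let $\m u'$ be a unit eigenvector of $\hD_{B'}$ for the eigenvalue $\lambda_{B'}$. Otherwise, let $\m u'=0$. Put
\[
\lambda'=\m u'^H\hD_{B'}\m u',\qquad t'=\E[\m u'^H\m D_{B'}\m u'\,|\,\mathcal Y_B^k],
\]
and define $\m u'',\lambda'',t''$ in the same way. By Lemma \ref{le:jack} and Jensen's inequality,
\begin{equation}\label{eq:t}
\begin{gathered}
\E(t'-\lambda')=0,\qquad \E(t'-\lambda')^2\le C\omega_{r-1},\\
0\le\lambda_{B'}-\lambda'\le\delta\,\m 1_{\{\lambda_{B'}<\tq/4\}} .
\end{gathered}
\end{equation}
We claim that the loss $\ell=(\frac12(t'+t'')-\lambda_B)_+$ satisfies
\begin{equation}\label{eq:loss}
\E\ell+\E\ell^2\le C\omega_{r-1}.
\end{equation}

Since $\m u'^H\hD_B\m u'=t'/2$ and $\m u''^H\hD_B\m u''=t''/2$, the loss vanishes if $\m u'=0$ or $\m u''=0$. Consider the remaining event. Let $\m F$ be the matrix of Lemma \ref{le:disp}(ii), and let $\mu_1\ge\mu_2$ be the eigenvalues of $\m F_0=\E[\m F|\mathcal Y_B^k]$. Then $\lambda_B\ge\mu_1=\frac12(t'+t'')-\mu_2$, so that $\ell\le(\mu_2)_+$. The determinant is a quadratic form on $2\times2$ matrices, and $\det\m F\le0$. Therefore
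\[
\mu_1\mu_2=\E[\det\m F-\det(\m F-\m F_0)\,|\,\mathcal Y_B^k]\le\E[\|\m F-\m F_0\|_F^2\,|\,\mathcal Y_B^k].
\]
The vectors $\m u',\m u''$ are orthonormal eigenvectors of $\m A$ with eigenvalues at least $\delta$. Hence $\|\m F-\m F_0\|_F\le\delta^{-2}\|\m A(\m D_B-\hD_B)\m A\|_F$. Moreover, (\ref{eq:t}) shows that $\mu_1\ge t'/2\ge\delta/4$, except on an event of probability at most $C\omega_{r-1}$. As $\ell\le C$, Lemma \ref{le:jack} proves (\ref{eq:loss}).

By (\ref{eq:t}) and (\ref{eq:loss}), condition (\ref{eq:rec}) holds with $\tau_r=C\omega_{r-1}$ and
\[
X_B=\tfrac12(t'-\lambda'+t''-\lambda'')-\tfrac12(\lambda_{B'}-\lambda'+\lambda_{B''}-\lambda'')-\ell .
\]
At the root, a maximizer $\m u$ in the definition of $\lambda_B$ satisfies $\E\,\m u^H\m D_B\m u=\E\lambda_B$. Since $R\le\log_2L$, Lemma \ref{le:prop}, (\ref{eq:pin}) and Proposition \ref{prop:q}(ii) give
\[
\liminf\rho_N\ge q-C\left(\epsilon+\beta/\epsilon\right).
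\]
We let $\epsilon\to0$ if $\beta=0$, and we take $\epsilon=\sqrt\beta$ if $\beta$ is small and positive. For the other values of $\beta$, the lower bound in (\ref{eq:main}) is trivial once $C$ is large enough.

\subsection{Proof of Theorem \ref{th:main}(iii).}

The algorithm starts from the vectors $\m u_B$ of Proposition \ref{prop:local}. If $R\ge1$, it divides the unused outputs into $R$ groups of size $b=\lfloor\epsilon M/R\rfloor$. For $B$ of level $r\ge1$, let $\m V=[\m u_{B'},\m u_{B''}]$, and let $\m F_1$ be the average of $\m V^H\m D_{B,m}\m V$ over the $r$-th group. We define $\m u_B=\m V\m e$, where $\m e$ is a top unit eigenvector of $\m F_1$.

For the analysis, put $t_B=\m u_B^H\m D_B\m u_B$, $\lambda_B=\E[t_B|\mathcal Y_B]$, $\m F=\m V^H\m D_B\m V$ and $\varepsilon_B=\|\m F_1-\m F\|$. Given $\m s$, the $r$-th group is independent of $\m V$, so $\E\varepsilon_B^2\le C/b$ by (\ref{eq:varD}). The first diagonal entry of $2\m F_1$ is a $\mathcal Y_{B'}$-measurable estimate of $t_{B'}$. It follows that $\E(t_{B'}-\lambda_{B'})^2\le C/b$, and likewise for $B''$.

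By Lemma \ref{le:disp}(ii), the eigenvalues of $\m F$ satisfy $\mu_1\ge0\ge\mu_2$. Hence $t_B\ge\frac12(t_{B'}+t_{B''})-\ell$, where $\ell=\mu_1-t_B$. If $\vartheta$ is the angle between the top eigenvectors of $\m F$ and $\m F_1$, then $\ell=(\mu_1-\mu_2)\sin^2\vartheta\le2\varepsilon_B\sin\vartheta$. Therefore
\[
0\le\ell\le\min\left(C,\ 2\varepsilon_B,\ 4\varepsilon_B^2/\mu_1\right).
\]
We have $\mu_1\ge t_{B'}/2\ge\tq/16$, except with probability at most $p_{r-1}+C/b$. Thus $\E\ell\le C/b+Cp_{r-1}$ and $\E\ell^2\le C/b$. Condition (\ref{eq:rec}) holds with $\tau_r=C/b$ and
\[
X_B=\E\left[\tfrac12(t_{B'}-\lambda_{B'}+t_{B''}-\lambda_{B''})-\ell\,\middle|\,\mathcal Y_B\right].
\]
Lemma \ref{le:prop} gives $\E t_B\ge\tq-C\epsilon-CR^2/(\epsilon M)$ at the root, and $R^2/M\to0$ by assumption. Applying Proposition \ref{prop:q}(ii) to $\Om\m u_B$, with $\epsilon$ and $\delta$ small, completes the proof.

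\end{document}
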